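\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large \bf On the Identifiability of Generic Tall Linear Systems\\ from Slow and Multirate Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much of a tall linear system driven by white noise can be recovered when all its outputs may be read more slowly than the system runs. Each output is read as a point value or as a time average, and the rate of the system is unknown. We prove that, for generic parameter matrices and order at least two, the covariances of the readings determine both this rate and the full-rate spectrum, among all systems with no more states and inputs. The only ambiguity is the reflection $z\to-z$, for point values taken at an even ratio. One output in excess of the number of inputs suffices, however slow the readings are, and the result fails without it. The same conclusion holds for generic strictly proper tall systems with more states than inputs, in discrete or continuous time. Finally, let $p\ge3$ outputs carry mutually uncorrelated noises of arbitrary colour. A generic discrete-time system with $n\ge2$ states, $m<p$ inputs and direct feedthrough remains identifiable if $(p-m)^2+2n(p-m)>p+m$. Under the reverse strict inequality it does not.
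\end{abstract}

\section{Introduction}

Economic time series are recorded monthly, quarterly or annually, some as point values (stocks) and some as averages over a period (flows). The mechanism which produces them need not run at any of these rates. Generalized dynamic factor models \cite{forni,lippi} describe the common part of such series by a linear system driven by white noise. This system is \textit{tall}: it has more outputs than inputs. One would like to recover it, with its shocks and impulse responses, from the covariances of the recorded data.

Hansen and Sargent \cite{hs91} singled out two difficulties in such a programme. First, the system may have unstable zeros, so that its inputs are not the innovations of its outputs. Second, it may run faster than the data, in which case different systems can generate the same readings. Anderson and Deistler \cite{ad} removed the first difficulty for tall systems by proving that they are generically zero-free. Zamani, Bottegal and Anderson \cite{zba}, with identification as their motive, extended this to two output rates, apart from zeros at the origin and at infinity. Their setting has $p_1>0$ outputs at the rate of the system and $p_2$ outputs slower by a known factor $N$. It requires $Np_1+p_2>Nm$, where $m$ is the number of inputs, so that readings outnumber shocks.

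The central task of this paper is to show that, for generic systems, tallness also removes the second difficulty. No fast output is needed, $N$ need not be known, and shocks may outnumber readings by any factor.

Several lines of work address this difficulty under other hypotheses. The extended Yule--Walker and blocking methods of \cite{cz,remis,arma,gersing} identify autoregressive and certain ARMA models, but they rely on a fast output and a known $N$. Without fast outputs one meets the aliasing problem \cite{phillips,hs83}. It has been treated by confining the poles to a strip \cite{ss}, by imposing prior restrictions on the coefficients \cite{phillips,blevins,hs91}, or by using non-Gaussian inputs \cite{gong,tank}. For autoregressive dynamics, the form of the model itself supplies restrictions \cite{palm}, and these have recently been used to study the unknown rate \cite{mlikota}. Closest to our viewpoint are Georgiou and Lindquist \cite{gl}. They observed that slow sampling hides the rank deficiency of a spectrum, and proposed to seek it at the finest time scale which the data allow. To the best of our knowledge, it has not been shown that rank deficiency alone singles out the underlying model.

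More precisely, consider a generic system with $n\ge2$ states, $m$ inputs and $p>m$ outputs. Theorem \ref{thm:main} shows that any system with at most $n$ states and $m$ inputs which reproduces the covariances of its readings runs at the same rate and has the same spectrum. The exception is the reflection $z\to-z$, when $N$ is even and all outputs are stocks. The theorem also covers generic strictly proper systems with $n>m$, including continuous-time ones.

We then add an idiosyncratic noise of arbitrary colour to each of $p\ge3$ outputs. For generic systems with direct feedthrough, Theorem \ref{thm:noise} gives the threshold
\begin{equation}\label{eq:bound}
(p-m)^2+2n(p-m)>p+m ,
\end{equation}
and leaves only the case of equality undecided. At $n=0$, (\ref{eq:bound}) is the Ledermann bound of static factor analysis \cite{ledermann}, for which generic global identifiability is due to Bekker and ten Berge \cite{bekker}. Dynamic factor models observed at the full rate are studied in \cite{sd,heaton}. A count made frequency by frequency asks for $(p-m)^2\ge p$, whereas (\ref{eq:bound}) allows $p=m+1$ as soon as $n>m$.

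Section \ref{sec:exact} formulates the problem and treats exact readings. Section \ref{sec:noise} treats noisy readings, and Section \ref{sec:conclusion} concludes. Two technical lemmas are proved in the appendix.

\section{Systems with generic parameters: exact readings}\label{sec:exact}

In this section we first formulate the problem and list all spectra which could explain the readings. The cases $p>m$ and $p\le m$ are then considered separately.

The unit of time is the interval between two readings; several reading rates are dealt with in Corollary \ref{cor:multi}. A \textit{clock} is a number $\delta=1/N$ with $N\in\{1,2,\ldots\}$, or $\delta=0$. For $\delta>0$ the system is
\begin{equation}\label{eq:sys}
x(t+\delta)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\qquad t\in\delta\Z,
\end{equation}
where $u$ is white noise with identity covariance. For $\delta=0$ it is $dx=Ax\,dt+B\,du$, $y=Cx$, where $u$ is a standard Wiener process. The state, input and output have dimensions $n$, $m\ge1$ and $p$. The matrices are real, $A$ is stable, and $y$ is the stationary output.

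We distinguish two families. In the \textit{proper} family, $\delta>0$ and $A,B,C,D$ are free. In the \textit{strictly proper} family, $\delta\ge0$ and $D=0$. A property is \textit{generic} in a family if it holds outside a Lebesgue null set of parameter matrices.

Each output is of one of two known kinds. For a \textit{stock}, the reading at time $h\in\Z$ is $\bar y_i(h)=y_i(h)$. For a \textit{flow}, it is
\[
\bar y_i(h)=\delta\sum_{a=0}^{N-1}y_i(h-a\delta)\quad(\delta>0),\qquad
\bar y_i(h)=\int_{h-1}^h y_i(t)\,dt\quad(\delta=0).
\]
Put $\gamma(t)=\E y(t)y(0)^T$ and $\bar\gamma(h)=\E\bar y(h)\bar y(0)^T$. The \textit{spectrum} is
\[
\Phi=\delta\sum_{k\in\Z}\gamma(k\delta)z^{-k}\quad(\delta>0),\qquad
\Phi=\int\gamma(t)e^{-\zeta t}\,dt\quad(\delta=0).
\]
For $\delta>0$ we also use the variable $\zeta=\frac2\delta\,\frac{z-1}{z+1}$. We write $F^*(\zeta)=F(-\zeta)^T$, without complex conjugation. Thus for (\ref{eq:sys}) we have $\Phi=\delta WW^*$, where $W=D+C(zI-A)^{-1}B$. The rank of a rational matrix means its normal rank.

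\begin{definition}\label{def:rival}
A \textit{rival} of a system $\Sigma$ is a system of either family, with any clock $\delta'$, at most $n$ states and at most $m$ inputs, whose readings have the covariances $\bar\gamma$. A system with clock $\delta'$ and spectrum $\Phi'$ is \textit{equivalent} to $\Sigma$ if $\delta'=\delta$ and one of the following holds:
\begin{enumerate}
\item $\Phi'=\Phi$;
\item all outputs are stocks, $\delta=1/N$ with $N$ even, and $\Phi'(z)=\Phi(-z)$.
\end{enumerate}
The system $\Sigma$ is \textit{identifiable} if all its rivals are equivalent to it.
\end{definition}

The second alternative is unavoidable, since $(-A,-B,C,D)$ has the same covariances as $(A,B,C,D)$ at even lags. Note that rivals are not assumed to be generic.

\begin{example}
Let two first-order systems share one input and be read as stocks, with autocorrelations $4^{-|h|}$ and $9^{-|h|}$. Neither series alone reveals the clock, but their squared correlation at lag zero depends on it. It equals $48/49$ for $N=1$. For $N=2$ it equals $24/25$ if the poles are $\pm(1/2,1/3)$, and $24/49$ if they are $\pm(1/2,-1/3)$. In continuous time it is about $0.949$. For every clock other than $N=1$ the readings have a nonsingular spectrum, so its rank does not show that there is only one input.
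\end{example}

\subsection{The aliases of a system}

Let $\Omega$ be the set of all $\theta=(s_1,\ldots,s_n,B,C,D)$ with $\operatorname{Re}s_k<0$ and with \textit{complex} $B,C,D$. In the strictly proper family we keep $D=0$. The set $\Omega$ is a connected complex domain. To $\theta$ we attach the system with $A=\diag(e^{s_k\delta})$, or $A=\diag(s_k)$ if $\delta=0$. It is driven by real noise, and its covariances are formed without conjugation. Its state covariance $P$ has entries
\[
P_{kl}=\frac{(BB^T)_{kl}}{1-e^{(s_k+s_l)\delta}}\quad(\delta>0),\qquad
P_{kl}=-\frac{(BB^T)_{kl}}{s_k+s_l}\quad(\delta=0),
\]
and
\begin{equation}\label{eq:modal}
\gamma(0)=CPC^T+DD^T,\qquad \gamma(t)=\sum_{k=1}^nR_ke^{s_kt}\quad(t>0).
\end{equation}
Here $R_k$ is the $k$-th column of $C$ times the $k$-th row of $PC^T+A^{-1}BD^T$, so $\rank R_k\le1$.

Put $w_i(s)=1$ for a stock. For a flow put
\begin{equation}\label{eq:w}
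w_i(s)=\frac{1-e^{-s}}{\nabla(s)},\qquad \nabla(s)=\frac{1-e^{-s\delta}}{\delta},
\end{equation}
with $\nabla(s)=s$ if $\delta=0$. These functions have no zeros off the imaginary axis. With $\mu_k=e^{s_k}$, averaging (\ref{eq:modal}) gives
\begin{equation}\label{eq:obs}
\bar\gamma_{ij}(h)=\sum_{k=1}^n w_i(s_k)w_j(-s_k)R_{k,ij}\,\mu_k^h,\qquad h\ge1 .
\end{equation}

The readings thus show $s_k$ only modulo $2\pi\ii$. A \textit{label} is a pair $\alpha=(\delta',\kappa)$ consisting of a clock and a vector $\kappa\in\Z^n$. Put $s_k'=s_k+2\pi\ii\kappa_k$, let $w_i'$ be the weights for the clock $\delta'$, and define
\begin{equation}\label{eq:Ralpha}
R^\alpha_{k,ij}=\frac{w_i(s_k)\,w_j(-s_k)}{w'_i(s'_k)\,w'_j(-s'_k)}\,R_{k,ij}.
\end{equation}
Again $\rank R_k^\alpha\le1$. For $t>0$ put $\psi(t)=\sum_kR_k^\alpha e^{s_k't}$ and $\psi(-t)=\psi(t)^T$, and let $\psi(0)$ be the symmetric part of $\sum_kR_k^\alpha$. Compute the spectrum $\Psi$ and the reading covariances $\bar\psi$ from $\psi$, using the clock $\delta'$. Then $\bar\psi(h)=\bar\gamma(h)$ for $h\neq0$.

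\begin{definition}
The \textit{alias} with label $\alpha$ is $\Phi^\alpha=\Psi+\Theta$, where $\Theta$ is the constant matrix
\[
\Theta_{ij}=\epsilon_{ij}\big(\bar\gamma_{ij}(0)-\bar\psi_{ij}(0)\big).
\]
Here $\epsilon_{ij}=\delta'$ if $\delta'>0$ and both $i$ and $j$ are stocks, and $\epsilon_{ij}=1$ otherwise.
\end{definition}

If $\delta'>0$, then $\Theta$ is the unique white-noise term which makes the readings agree at lag zero too. If $\delta'=0$, the same is true of the entries belonging to two flows, and the remaining entries of $\Theta$ just record a discrepancy. An alias need not be real or nonnegative. For each imaginary $\zeta$, it is holomorphic in $\theta$ on all of $\Omega$.

We read $N\Z$ as $\{0\}$ when $\delta=0$. A label is \textit{trivial} if $\delta'=\delta$ and $\kappa_k\in N\Z$ for all $k$; then $\Phi^\alpha=\Phi$. It is a \textit{mirror} label if all outputs are stocks, $\delta'=\delta>0$, $N$ is even and $\kappa_k\in N/2+N\Z$ for all $k$; then $\Phi^\alpha(z)=\Phi(-z)$.

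Call a real system \textit{regular} if it is similar to a point of $\Omega$ at which the $\mu_k$ are distinct and no entry of any $R_k$ vanishes. Regular systems form an open set with null complement. Cover this set by countably many balls, called \textit{charts}, on each of which the $s_k$ and the eigenvectors are chosen as analytic functions of $A$.

\begin{lemma}\label{lem:alias}
Let $\Sigma$ be regular and $p\ge2$. A system with at most $n$ states which reproduces $\bar\gamma_{12}(h)$ for all large $h$ has a representation (\ref{eq:modal}) with exponents $s_k'$, for some label $\alpha$. If it is a rival, its spectrum is $\Phi^\alpha$.
\end{lemma}
\begin{IEEEproof}
For $h\ge1$, the reading covariances of the second system satisfy the recursion given by the characteristic polynomial of $(A')^{N'}$, or of $e^{A'}$ if $\delta'=0$. By (\ref{eq:obs}) and regularity, this polynomial vanishes at the $n$ distinct nonzero numbers $\mu_k$. Hence $A'$ has $n$ distinct eigenvalues of the required form. For a rival, comparison of the coefficients of $\mu_k^h$ gives $R_k'=R_k^\alpha$. If $\delta'>0$, lag zero then fixes the constant term. If $\delta'=0$, the rival's covariance function is continuous, so it equals $\psi$, and $\Theta=0$.
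\end{IEEEproof}

\begin{lemma}\label{lem:cont}
A holomorphic function on $\Omega$ which is not identically zero vanishes only on a null subset of each chart.
\end{lemma}
\begin{IEEEproof}
The map $(A,B,C,D)\mapsto\theta$ extends holomorphically to a connected complex neighbourhood of the chart. It is a submersion, since the eigenvalues are simple. The composite function is therefore not identically zero on that neighbourhood, and hence not on the real chart. The zero set of a nonzero real-analytic function is null.
\end{IEEEproof}

\subsection{Case $p>m$}

By Lemma \ref{lem:cont}, an alias which has rank at most $m$ on a set of positive measure has rank at most $m$ on all of $\Omega$. It can then be tested on very simple systems. We prepare these tests in two lemmas. Define
\[
\sigma(s)=-\frac2\delta\tanh\frac{s\delta}2\quad(\delta>0),\qquad \sigma(s)=-s\quad(\delta=0).
\]
The mode with exponent $s$ has its pole at $\zeta=-\sigma(s)$. Given a label, let $\sigma_k'(s)$ be the corresponding function for the clock $\delta'$, evaluated at $s+2\pi\ii\kappa_k$.

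\begin{lemma}\label{lem:period}
If $\sigma_k'=c\,\sigma$ on the negative real axis for a constant $c$, then $\delta'=\delta$ and $\kappa_k\in N\Z$. If instead $\sigma_k'=c/\sigma$, then $\delta'=\delta>0$ and $\kappa_k\in N/2+N\Z$.
\end{lemma}
\begin{IEEEproof}
Clearly $c\ne0$, and the identity extends to the complex plane. The group of periods of $\sigma$ is $2\pi\ii N\Z$, so $\delta'=\delta$. At $s=0$ the function $\sigma_k'$ has a zero in the first case and a pole in the second. This gives the stated values of $\kappa_k$.
\end{IEEEproof}

Now select any two modes and renumber them $1,2$. Take distinct real $s_1,s_2<0$, and abbreviate $\sigma_a=\sigma(s_a)$ and $\sigma_a'=\sigma_a'(s_a)$. Introduce the scalar transfer functions
\begin{equation}\label{eq:test}
\chi_a=\frac{1+\delta\zeta/2}{\zeta+\sigma_a},\qquad f_a=\frac{\zeta}{\zeta+\sigma_a}\quad(a=1,2),\qquad f_0=1 .
\end{equation}
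Define $\chi_a'$ and $f_a'$ likewise from $\delta'$ and $\sigma_a'$. For $\delta>0$ and $\lambda_a=e^{s_a\delta}$,
\[
\chi_a=\frac{\delta(1+\lambda_a)/2}{1-\lambda_az^{-1}},\qquad f_a=\frac{1-z^{-1}}{\delta}\,\chi_a .
\]
Thus $\chi_a$ is strictly proper up to a delay of the input, and a common delay does not affect the spectrum. For every clock,
\begin{equation}\label{eq:beta}
\sigma_a\chi_a=1-\beta_af_a,\qquad \beta_a=1-\delta\sigma_a/2 .
\end{equation}
Finally put
\[
t_{00}=1,\qquad t_{a0}=t_{0a}=\frac{\sigma_a'}{\sigma_a},\qquad t_{ab}=\frac{\sigma_a'+\sigma_b'}{\sigma_a+\sigma_b}\quad(a,b=1,2).
\]
Note that $t_{aa}=t_{a0}\neq0$.

\begin{lemma}\label{lem:test}
Let two outputs be driven by one white input with spectrum $1$. Suppose that each stock has transfer function $\chi_1$ or $\chi_2$, and that each flow has a linear combination of $f_0,f_1,f_2$ as its transfer function. Then the alias is obtained from the spectrum by replacing each product $\varphi_a\varphi_b^*$ of functions from (\ref{eq:test}) with $t_{ab}\,\varphi_a'(\varphi_b')^*$.
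\end{lemma}
\begin{IEEEproof}
Let $x_a$ be the output of $\chi_a$, and let $v(h)$ be the flow reading of the input. The flow reading of the output of $f_a$ is $x_a(h)-x_a(h-1)$. So all readings are combinations of $v$ and the sampled $x_a$, with coefficients independent of the clock. The sequence $v$ is white with variance $1$. Also $\E x_a(h)v(0)=0$ for $h<0$, while for $h\ge0$
\[
\E x_a(h)v(0)=\frac{(1-\mu_a)\mu_a^h}{\sigma_a},\qquad
\E x_a(h)x_b(0)=\frac{\mu_a^h}{\sigma_a+\sigma_b}.
\]
These formulas follow by summing a geometric series, or by integrating if $\delta=0$. They hold also for the primed functions, with the same $\mu_a$. The factors $t_{ab}$ therefore restore every reading covariance.

The resulting matrix is finite at $\zeta=\infty$ and has at most simple poles at $\zeta=\pm\sigma_a'$. If $\delta'=0$, only entries belonging to two flows have a constant term, and entries belonging to two stocks have continuous covariance functions. Hence this matrix is the alias.
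\end{IEEEproof}

\begin{proposition}\label{prop:rigid}
Let $p>m$. Assume $n\ge2$ in the proper family and $n>m$ in the strictly proper family. If $\rank\Phi^\alpha\le m$ on all of $\Omega$, then $\alpha$ is a trivial or a mirror label.
\end{proposition}
\begin{IEEEproof}
Select two modes and two outputs, each pair numbered $1,2$. Connect the first input to these outputs through multiples of $\chi_1$ and $\chi_2$. Connect each of the other $m-1$ inputs to a further output of its own. This is done through $D$ in the proper family, and through a mode of its own in the strictly proper family. Set all other entries of $B,C,D$ to zero.

On these $m+1$ outputs, $\Phi^\alpha$ is block diagonal, with one $2\times2$ block and $m-1$ nonzero scalar blocks. The $2\times2$ block must therefore be singular for all $s_1,s_2$. We distinguish three cases.

\textit{1) All outputs are stocks.} By Lemma \ref{lem:test} the block has entries $t_{ab}\chi_a'(\chi_b')^*$. Hence $t_{12}^2=t_{11}t_{22}$, that is,
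\[
\frac{\sigma_1'}{\sigma_2'}+\frac{\sigma_2'}{\sigma_1'}=\frac{\sigma_1}{\sigma_2}+\frac{\sigma_2}{\sigma_1}.
\]
By analyticity, either $\sigma_1'/\sigma_1=\sigma_2'/\sigma_2$ identically or $\sigma_1'\sigma_1=\sigma_2'\sigma_2$ identically. The two sides depend on different variables, so they are constant. Lemma \ref{lem:period} applies, with the same alternative for both modes. Since the pair of modes was arbitrary, $\alpha$ is a trivial or a mirror label.

\textit{2) Both kinds occur.} Take a stock with transfer function $\chi_1$ and a flow with transfer function $\sigma_2\chi_2=1-\beta_2f_2$. At $\zeta=0$ the block is
\[
\begin{bmatrix}t_{11}/(\sigma_1')^2&t_{10}/\sigma_1'\\ t_{10}/\sigma_1'&1\end{bmatrix}.
\]
So $t_{10}^2=t_{11}=t_{10}$, and $\sigma_1'=\sigma_1$. Any mode can serve as mode $1$, and Lemma \ref{lem:period} shows that $\alpha$ is trivial.

\textit{3) All outputs are flows.} Use the transfer functions (\ref{eq:beta}). The block has entries
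\[
(1-\beta_at_{a0}f_a')(1-\beta_bt_{b0}f_b')^*+\beta_a\beta_b(t_{ab}-t_{a0}t_{b0})f_a'(f_b')^* .
\]
Divide row $a$ by $\sigma_a'f_a'$ and column $b$ by $\sigma_b'(f_b')^*$, and put $\xi=1/\zeta$. The entries become $(q_a+\xi)(q_b-\xi)+g_{ab}$, where $q_a=1/\sigma_a'-\beta_a/\sigma_a$ and
\[
g_{ab}=\beta_a\beta_b\,\frac{\eta_a+\eta_b}{\sigma_a+\sigma_b},\qquad \eta_a=\frac1{\sigma_a'}-\frac1{\sigma_a}.
\]
The coefficient of $\xi^2$ in the determinant is $2g_{12}-g_{11}-g_{22}$, and it must vanish. Since
\[
\beta_1(\sigma_1+\sigma_2)-2\beta_2\sigma_1=(\sigma_2-\sigma_1)(1+\delta\sigma_1/2),
\]
and likewise with the indices exchanged, we have
\[
g_{11}+g_{22}-2g_{12}=\frac{\sigma_2-\sigma_1}{\sigma_1+\sigma_2}
\left[\frac{(1-\delta^2\sigma_1^2/4)\,\eta_1}{\sigma_1}-\frac{(1-\delta^2\sigma_2^2/4)\,\eta_2}{\sigma_2}\right].
\]
The variables again separate, so for some constant $c$
\[
\eta_1=\frac{c\,\sigma_1}{1-\delta^2\sigma_1^2/4}=-c\,\frac{\sinh(s_1\delta)}{\delta}.
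\]
The last expression means $-cs_1$ if $\delta=0$. As $s_1\to-\infty$, $\eta_1$ tends to the finite limit $(\delta'-\delta)/2$. Hence $c=0$ and $\sigma_1'=\sigma_1$. As in the previous case, $\alpha$ is trivial.
\end{IEEEproof}

We can now state the main result of this section.

\begin{theorem}\label{thm:main}
Let $p>m$, and fix any clock and any division of the outputs into stocks and flows. Then a generic proper system with $n\ge2$ is identifiable. So is a generic strictly proper system with $n>m$.
\end{theorem}
\begin{IEEEproof}
Let $\alpha$ be neither a trivial nor a mirror label. By Proposition \ref{prop:rigid}, some minor of $\Phi^\alpha$ of size $m+1$, evaluated at some imaginary $\zeta$, is a nonzero holomorphic function on $\Omega$. There are countably many labels and charts. By Lemma \ref{lem:cont}, a generic system therefore has $\rank\Phi^\alpha>m$ for all such labels at once. The spectrum of a rival is an alias by Lemma \ref{lem:alias}, and its rank is at most $m$. So the rival has a trivial or a mirror label.
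\end{IEEEproof}

\begin{corollary}\label{cor:multi}
Let output $i$ be read at the multiples of a positive integer $\nu_i$, each flow being averaged over its own period. Theorem \ref{thm:main} remains true. Generically, the reflection $z\to-z$ survives only if all outputs are stocks and all the numbers $N\nu_i$ are even.
\end{corollary}
\begin{IEEEproof}
The readings determine the stock and flow readings with period $\operatorname{lcm}(\nu_1,\ldots,\nu_p)$. Apply the theorem with this period as the unit of time. If all outputs are stocks and $N\nu_i$ is odd, the reflection changes the sign of $\gamma_{ij}(\nu_i)$ for $j\ne i$. This covariance is observed and is generically nonzero.
\end{IEEEproof}

\begin{remark}\label{rem:wold}
For generic $A,B,C,D$ with $p>m$, the realization is minimal, the system matrix has full column rank at every finite $z$, and $D$ has full column rank \cite{ad}. Thus $W$ is the minimum-phase spectral factor of $\Phi/\delta$. The spectrum therefore determines the full-rate impulse responses up to a constant orthogonal transformation of the inputs.
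\end{remark}

\begin{remark}
The proof gives a procedure. Yule--Walker equations for $\bar\gamma_{12}(1),\ldots,\bar\gamma_{12}(2n)$ yield the polynomial with roots $\mu_k$. Linear equations yield the coefficients in (\ref{eq:obs}), and hence the aliases. One keeps an alias of least rank. Generically this rank is $m$, so $m$ need not be known. For discrete clocks with a known upper bound on $N$, the search is finite.
\end{remark}

\begin{remark}
Some bound on the order of a rival is necessary. Suppose all outputs are stocks, and let $V_1,\ldots,V_q$ be the columns of a stable spectral factor of the readings. For every $N'\ge q$, the single-input system $\sum_a z^{1-a}V_a(z^{N'})$ with clock $1/N'$ reproduces $\bar\gamma$.
\end{remark}

\subsection{Case $p\le m$}

The next result shows that tallness cannot be dropped from Theorem \ref{thm:main}, even if the clock is known.

\begin{proposition}\label{prop:square}
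Let $p\le m$.
\begin{enumerate}
\item If $\delta\ne1$, no system is identifiable.
\item If $N\ge3$ and $n\ge2$, every proper system in some nonempty open set has an inequivalent rival with the same clock.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The readings are the output of a blocked system with $n$ states. Its innovations form has at most $p$ inputs and is a rival with $\delta'=1$. This proves the first statement.

For the second, let $e^{s_1\delta}$ be nonreal and $s_2=\bar s_1$, and let $D$ have full row rank. Take $\delta'=\delta$ and $\kappa=(1,-1,0,\ldots,0)$. The alias has real coefficients and equals $\delta DD^T$ at $C=0$. For small $C$ it is thus positive definite on the unit circle. Its causal part has degree at most $n$, because $\rank R_k^\alpha\le1$. Spectral factorization now gives a rival with $p$ inputs. Generically its poles are neither those of $A$ nor those of $-A$.
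\end{IEEEproof}

\section{Systems with generic parameters: noisy readings}\label{sec:noise}

In a factor model one records $\bar y+e$ instead of $\bar y$. In this section the noise $e$ is stationary and uncorrelated with $y$. Its components are mutually uncorrelated and have arbitrary autocovariances. Only the cross-covariances $\bar\gamma_{ij}(h)$, $i\neq j$, are then directly available.

\begin{definition}
A \textit{weak rival} of $\Sigma$ is a system of either family, with any clock, at most $n$ states and at most $m$ inputs, which reproduces $\bar\gamma_{ij}(h)$ for all $i\ne j$ and all $h$.
\end{definition}

\begin{lemma}\label{lem:diag}
Let $\Sigma$ be regular and $p\ge3$. A system with at most $n$ states which reproduces the cross-covariances for all large $h$ has $R_k'=R_k^\alpha$ for some label $\alpha$. If it is a weak rival, then
\begin{equation}\label{eq:Delta}
\Phi'=\Phi^\alpha-\Delta
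\end{equation}
for a constant diagonal matrix $\Delta$.
\end{lemma}
\begin{IEEEproof}
Lemma \ref{lem:alias} and (\ref{eq:obs}) show that $R_k'$ and $R_k^\alpha$ agree off the diagonal, where their entries are nonzero. A matrix $R$ of rank one satisfies $R_{ii}R_{lj}=R_{ij}R_{li}$. Taking $i,j,l$ distinct, we see that the diagonals agree too. For a weak rival, lag zero fixes the off-diagonal constant terms as in Lemma \ref{lem:alias}.
\end{IEEEproof}

The two families require separate treatment.

\subsection{Proper systems}

Put $r=p-m$ and $d=rn+r(r+1)/2$. Inequality (\ref{eq:bound}) says that $d>p$.

Let $\Phi$ have rank $m$, and let the rows of the $r\times p$ rational matrix $K$ be a basis of its left kernel. Call $\Phi$ \textit{separating} if $KSK^*\neq0$ for every nonzero constant symmetric matrix $S$ with at most one nonzero entry above the diagonal. This property does not depend on the choice of $K$.

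\begin{lemma}\label{lem:sep}
Let $p>m$, $n\ge2$ and $d>p$. Then $WW^*$ is separating on a nonempty Zariski open set of complex matrices $(A,B,C,D)$.
\end{lemma}

\begin{lemma}\label{lem:single}
Let $p>m$ and $n\ge2$, and let output $j$ be the only one of its kind. Fix a label $\alpha$. Suppose that, for each proper system in a nonempty open subset of a chart, subtracting a suitable constant from $\Phi^\alpha_{jj}$ leaves a matrix of rank at most $m$. Then $\alpha$ is trivial.
\end{lemma}

Both lemmas are proved in the appendix. The proof of the next theorem compares tangent spaces at two solutions in order to pass from local to global uniqueness. That general idea is familiar from rigidity theory \cite{connelly}.

\begin{theorem}\label{thm:noise}
Let $p>m$, $p\ge3$ and $n\ge2$. Fix any clock $\delta>0$ and any division of the outputs into stocks and flows. For a generic proper system $\Sigma$ the following hold.
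\begin{enumerate}
\item If $(p-m)^2+2n(p-m)>p+m$, every weak rival is equivalent to $\Sigma$.
\item If $(p-m)^2+2n(p-m)<p+m$, there are inequivalent weak rivals with the same clock arbitrarily close to $\Sigma$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We begin with the first statement. A weak rival with $\delta'=0$ requires $\Theta_{12}=0$. For each label this function is not identically zero on $\Omega$, as one sees by taking $B=0$ and $(DD^T)_{12}\ne0$. By Lemma \ref{lem:cont}, such rivals are generically absent.

Now fix $\delta'>0$, and suppose that the regular systems having an inequivalent weak rival with this clock do not form a null set. By Lemma \ref{lem:alias} such a rival has $n$ states, and by adding unused inputs we may give it $m$ inputs. The relation between a system and such a rival is semialgebraic, since it suffices to match the lags $|h|\le2n$.

We use three standard facts \cite{bcr}. A semialgebraic relation whose projection is not null has an analytic section over some open ball. Semialgebraic maps do not increase dimension. Those with finite fibres preserve it. By the first fact, there are an open ball $U$ in a chart and an analytic choice $\Sigma\mapsto\Sigma'$ of inequivalent weak rivals on $U$. By continuity, (\ref{eq:Delta}) holds on $U$ with a fixed label $\alpha$.

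\textit{Step 1: the rival may be assumed separating.} Let $\mathbf c(\Sigma)$ list the values of $WW^*$ at $4n+1$ fixed points of the unit circle. This list determines $WW^*$, whose entries have degree at most $2n$. The map $\mathbf c$ is rational and does not involve the clock. Let $X$ be the Zariski closure of its image. It is irreducible, and its dimension $\rho$ is the generic rank of $\mathbf c$. By Lemma \ref{lem:sep} and Chevalley's theorem, the images of separating systems contain a dense open subset of $X$. Thus all other systems are mapped into a subvariety $X_0$ of dimension less than $\rho$.

Since $KW=0$, every derivative $\dot\Phi$ of $\Phi=\delta WW^*$ with respect to the parameters satisfies
\begin{equation}\label{eq:tangent}
K\dot\Phi K^*=0 .
\end{equation}
At a separating system, $\dot\Phi$ therefore cannot be a nonzero constant diagonal matrix. Nor can it agree with one at the $4n+1$ points, as its entries have degree at most $4n$. So, as $\Sigma$ ranges over $U$, the spectrum modulo constant diagonal matrices ranges over a set of dimension $\rho$.

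By Lemma \ref{lem:diag}, at the fixed clock $\delta$ the cross-covariances leave only finitely many choices for this class. Hence they too range over a set of dimension $\rho$. They are functions of $\mathbf c(\Sigma')$, so the points $\mathbf c(\Sigma')$ cannot all lie in $X_0$. After shrinking $U$, every $\Phi'$ is separating.

\textit{Step 2: mixing two outputs.} Let $i\ne j$ be outputs of the same kind. Put $G_\varepsilon=I+\varepsilon E_{ij}$, where $E_{ij}$ is a matrix unit, and follow the curve $(A,B,G_\varepsilon C,G_\varepsilon D)$ in $U$. The alias is formed by linear operations whose coefficients depend only on the $s_k$, the label and the kinds of the outputs. Along the curve it therefore equals $G_\varepsilon\Phi^\alpha G_\varepsilon^T$, and so
\begin{equation}\label{eq:mix}
\Phi'_\varepsilon+\Delta_\varepsilon=G_\varepsilon(\Phi'+\Delta)G_\varepsilon^T .
\end{equation}
Let $K'$ be a left kernel basis of $\Phi'$. Differentiate (\ref{eq:mix}) at $\varepsilon=0$, and multiply by $K'$ on the left and by $(K')^*$ on the right. Using (\ref{eq:tangent}) for the rival, we obtain
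\[
K'\big[\dot\Delta-\Delta_{jj}(E_{ij}+E_{ji})\big](K')^*=0 .
\]
Here $\dot\Delta$ is diagonal and $\Phi'$ is separating. Hence $\Delta_{jj}=0$ throughout $U$.

\textit{Step 3: the contradiction.} If no output is alone in its kind, Step 2 gives $\Delta=0$. Then $\rank\Phi^\alpha\le m$ on $U$, and so on $\Omega$ by Lemma \ref{lem:cont}. Proposition \ref{prop:rigid} shows that $\Sigma'$ is equivalent to $\Sigma$.

Otherwise, since $p\ge3$, exactly one output $j$ is alone in its kind, and only $\Delta_{jj}$ can be nonzero. By Lemma \ref{lem:single}, $\alpha$ is trivial and $\Phi^\alpha=\Phi$. Now (\ref{eq:mix}) holds for outputs of different kinds as well, and Step 2 gives $\Delta_{jj}=0$. Again $\Sigma'$ is equivalent to $\Sigma$. Both cases contradict the choice of $\Sigma'$. There are countably many clocks, so the first statement follows.

For the second statement we count parameters. By Remark \ref{rem:wold}, two generic systems with the same clock and spectrum differ by a change of state basis and an orthogonal transformation of the input. Hence
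\[
\rho\ge n(p+m)+pm-m(m-1)/2 .
\]
The cross-covariances depend only on the $s_k$, the rank-one matrices $R_k$ and the off-diagonal entries of $\gamma(0)$. So the map from parameters to cross-covariances has rank at most $2np+p(p-1)/2$. The first bound exceeds the second by $p-d>0$. By the constant rank theorem, a generic $\Sigma$ lies on a curve along which the cross-covariances are constant and $\dot\Phi\neq0$. Nearby points of this curve are the required weak rivals.
\end{IEEEproof}

\begin{remark}
The rivals in the second statement have a trivial label and a small $\Delta$. If the noise spectra are bounded away from zero, the noise can absorb $\Delta$. Then all covariances of $\bar y+e$ agree, so the failure is not caused by ignoring the diagonal.
\end{remark}

\subsection{Strictly proper systems}

The usual state-space factor model has $D=0$. If rivals are also required to be of this form, (\ref{eq:bound}) is not needed and long lags suffice. The noise components may then be correlated with one another at finitely many lags.

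\begin{theorem}\label{thm:strict}
Let $p>m$, $p\ge3$ and $n>m$. Fix any clock $\delta\ge0$ and any division of the outputs into stocks and flows, and let $\Sigma$ be a generic strictly proper system. Suppose that a strictly proper system with any clock, at most $n$ states and at most $m$ inputs reproduces $\bar\gamma_{ij}(h)$ for all $i\ne j$ and all large $h$. Then it is equivalent to $\Sigma$.
\end{theorem}
\begin{IEEEproof}
When $D=0$, (\ref{eq:modal}) gives $\gamma(0)=\sum_kR_k$. By Lemma \ref{lem:diag}, the second system thus has $R_k'=R_k^\alpha$ and $\gamma'(0)=\sum_kR_k^\alpha$. If all outputs are stocks, then $R_k^\alpha=R_k$. The second system is then a rival, and Theorem \ref{thm:main} applies.

Otherwise let output $1$ be a flow. The matrix $\sum_kR_k^\alpha$ must be symmetric. By Lemma \ref{lem:cont}, it suffices to show that $\alpha$ is trivial whenever this holds on all of $\Omega$. Let outputs $1$ and $2$ be the states of two modes $k\ne l$ driven by a common input. Equality of the $(1,2)$ and $(2,1)$ entries gives, after cancelling $P_{kl}$,
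\[
\frac{w_1(s_k)w_2(-s_k)}{w_1'(s_k')w_2'(-s_k')}=\frac{w_2(s_l)w_1(-s_l)}{w_2'(s_l')w_1'(-s_l')}.
\]
So the left side is a nonzero constant. By (\ref{eq:w}), it equals $\nabla'(s_k')/\nabla(s_k)$ if output $2$ is a stock, where $\nabla'$ refers to the clock $\delta'$. If output $2$ is a flow, there is the further factor $\nabla'(-s_k')/\nabla(-s_k)$. In both cases the numerator and the denominator are entire functions of $s_k$ and must have the same zeros. Thus $N'\Z-\kappa_k=N\Z$, which gives $\delta'=\delta$ and $\kappa_k\in N\Z$. The mode $k$ was arbitrary.
\end{IEEEproof}

The argument of Corollary \ref{cor:multi} extends Theorem \ref{thm:strict} and the first part of Theorem \ref{thm:noise} to several reading rates. The results for a single reading rate are collected in Table \ref{tab:sum}.

\begin{table}[h!]
\caption{Generic identifiability of the clock and the spectrum, up to equivalence.}\label{tab:sum}
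\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Region & Proper, $n\ge2$ & Strictly proper, $n>m$\\ \hline
$p\le m$, $\delta\neq1$, exact readings & No & No\\ \hline
$p>m$, exact readings & Yes & Yes\\ \hline
$p>m$, $p\ge3$, noisy readings & Yes if $d>p$, no if $d<p$ & Yes, among strictly proper rivals\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusions}\label{sec:conclusion}

We have studied the recovery of a tall system from slow stock and flow readings. Under the dimension conditions of Theorem \ref{thm:main}, every alias of a generic tall system has rank greater than $m$, apart from the true spectrum and its possible reflection. The covariances thus determine the number of shocks, the rate at which they arrive and the spectrum at that rate, among models of no larger order and with no more inputs. The condition $p>m$ which generically removes zeros therefore removes aliasing as well. With idiosyncratic noise, the threshold for proper systems is the dynamic Ledermann bound (\ref{eq:bound}).

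Three cases have not been settled here: equality in (\ref{eq:bound}), staggered schedules in which the outputs have no common reading time, and cross-correlated noise for systems with direct feedthrough. The accuracy with which a very fast clock can be estimated from a finite record also remains to be studied.

\appendix

\subsection{Proof of Lemma \ref{lem:sep}}

Split $W$ into its top $m$ rows $W_1$ and its remaining rows $W_2$. Where $\det W_1\not\equiv0$, we may take
\[
K=\begin{bmatrix}-W_2\operatorname{adj}W_1&(\det W_1)I_r\end{bmatrix}.
\]
After denominators are cleared, $K$ is polynomial in $z$ and in the parameters. Let $k_1,\ldots,k_p$ be its columns, and write $k\circ l=kl^*+lk^*$. The spectrum is separating exactly when, for each $i<j$, the $p+1$ functions
\begin{equation}\label{eq:indep}
k_1\circ k_1,\ \ldots,\ k_p\circ k_p,\ k_i\circ k_j
\end{equation}
are linearly independent over $\mathbb C$. This is a Zariski open condition. It therefore suffices to exhibit one system which satisfies it, and we do so by choosing the kernel first.

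Fix nonnegative integers $d_1,\ldots,d_r$ with sum $n$. Let $\mathcal E$ be the space of polynomial vectors whose $a$-th entry has degree at most $d_a$. Evaluating $\circ$ on monomial vectors shows that the span of all $k\circ l$ with $k,l\in\mathcal E$ has dimension
\[
\sum_{a<b}(d_a+d_b+1)+\sum_a(d_a+1)=rn+\frac{r(r+1)}2=d .
\]
By polarization, the squares $k\circ k$ span the same space.

Fix $i<j$, and choose $k_i,k_j\in\mathcal E$ so that $k_i\circ k_i$, $k_j\circ k_j$ and $k_i\circ k_j$ are independent. If $r\ge2$, two coordinate vectors will do. If $r=1$, take $k_i=1$ and $k_j=z+z^2$, which is allowed since $n\ge2$. As $d\ge p+1$, the other columns can be chosen one at a time so that (\ref{eq:indep}) is independent.

It follows that a generic $K\in\mathcal E^p$ works for all pairs $i<j$ at once. Write it as $[K_1\ K_2]$ with $K_2$ square. Generically $K_2$ is row reduced with row degrees $d_a$. Then
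\[
W=\begin{bmatrix}I_m\\-K_2^{-1}K_1\end{bmatrix}
\]
is proper and has McMillan degree at most $n$, and $K$ is a basis of its left kernel. Any realization of $W$ with $n$ states is the required system. Stability plays no role, since the assertion is algebraic.

\subsection{Proof of Lemma \ref{lem:single}}

Choose a set $J$ of $m$ outputs other than $j$, and denote principal submatrices by subscripts. By hypothesis, $\det\Phi^\alpha_{J\cup\{j\}}$ is a constant multiple of $\det\Phi^\alpha_J$ for each system in the open set. The Wronskian of these two functions of $\zeta$ therefore vanishes there. By Lemma \ref{lem:cont}, it vanishes on all of $\Omega$.

Pick $i\in J$. Drive outputs $i$ and $j$ by the first input, as in Lemma \ref{lem:test}. Connect each other output in $J$ to an input of its own through $D$. The vanishing of the Wronskian then says that the Schur complement
\[
Q=\Phi^\alpha_{jj}-\Phi^\alpha_{ji}\Phi^\alpha_{ij}/\Phi^\alpha_{ii}
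\]
does not depend on $\zeta$. There are two cases.

Suppose that $j$ is a stock, so that $i$ is a flow. Give them the transfer functions $\chi_1$ and $f_0$, respectively. Then
\[
Q=(t_{11}-t_{10}^2)\,\chi_1'(\chi_1')^* .
\]
The last factor is not constant. Hence $t_{10}^2=t_{11}=t_{10}$, and $\sigma_1'=\sigma_1$.

Suppose that $j$ is a flow, so that $i$ is a stock. Give them the transfer functions $f_0+cf_2$ and $\chi_1$, respectively, where $c$ is arbitrary. Then $Q$ is a polynomial in $c$, and the coefficient of $c$ is
\[
\Big(t_{20}-\frac{t_{12}t_{10}}{t_{11}}\Big)\big(f_2'+(f_2')^*\big)=(t_{20}-t_{12})\,\frac{2\zeta^2}{\zeta^2-(\sigma_2')^2}.
\]
This must be independent of $\zeta$, so $t_{20}=t_{12}$. Equivalently, $\sigma_1'/\sigma_1=\sigma_2'/\sigma_2$, and both sides are constant.

In either case $\sigma_1'/\sigma_1$ is constant, and any mode can serve as mode $1$. By Lemma \ref{lem:period}, $\alpha$ is trivial.

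\end{document}
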